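# The running noise of kernel regression: An exact equivalent kernel and its flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of wide neural networks often replace a random training set by its distribution and compensate with an effective noise on the labels. We ask whether this noise has an exact meaning, and which laws it obeys as data are added. For every bounded kernel and input distribution, we show that the dataset-averaged Gaussian process predictor is exactly an equivalent-kernel predictor whose noise is an operator. This operator is the least variance attainable by an unbiased Monte Carlo rule. It is superadditive in the kernel and never increases with the dataset size. It also cannot fall too quickly: if $s$ is the ratio of prior variance to bare noise, its logarithmic rate of decrease is $O(\sqrt{s\log s})$ for large $s$, and a rate of order $\sqrt s$ occurs. On the hypersphere, each harmonic therefore follows a learning curve at least as steep as a logistic function of the logarithm of the dataset size. This last statement holds for the noiseless neural tangent kernel, in every dimension and at every dataset size.

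## I. Introduction

An infinitely wide network trained on the square loss makes, on average over initializations, the predictions of Gaussian process regression (GPR). Its learning curve is then an average of an inverse matrix over random datasets. The simplest approximation to this average is the equivalent kernel (EK) [2], which multiplies an eigenfunction of eigenvalue $\lambda$ by $\lambda/(\lambda+\sigma^2/\eta)$. Here $\eta$ is the expected number of samples and $\sigma^2$ is the noise parameter.

Cohen, Malka and Ringel [1] improved on the EK in two ways. They computed its first correction, which on the hypersphere acts as extra noise and elsewhere also mixes eigenfunctions. They also treated the noiseless neural tangent kernel (NTK) by exchanging the tail of its Taylor series for noise. In both cases the noise seen by the learner is a renormalized quantity.

This suggests a question familiar from the renormalization group. Is there an exact running noise, and is its flow irreversible? The test error gives little guidance, since it can grow when data are added [1].

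In this work we construct such a noise, an operator $\Sigma_\eta$, and prove that

$$0\;\le\;-\eta\,\partial_\eta\Sigma_\eta\;\le\;C\sqrt{s\log(2+s)}\;\Sigma_\eta,\qquad s=\sup_xK(x,x)/\sigma^2 .$$

The constant $C$ is universal, and nothing is assumed about eigenfunctions, dimension or dataset size. The left inequality survives in the noiseless limit. The right one limits how abrupt a learning transition can be. Up to the factor $\sqrt{\log s}$, no kernel and no data distribution produce a sharper transition than the double descent of linear regression.

Section II reviews earlier work and Section III fixes notation. Section IV constructs the noise, Section V studies its flow, and Section VI bounds its size. Section VII treats uniform data and the NTK. The longest argument, which gives the speed limit, occupies the two appendices.

## II. Prior works

A scalar effective noise appears in the approximations of Sollich and Halees [4] and in the later theories [6–8], where it decreases with the sample size. Malzahn and Opper [5] obtained an input-dependent version in the Poisson ensemble. Rigorous approximations of this type [9–11] require concentration assumptions on the features. Exact formulas are available when independent sampling is replaced by a determinantal design [12]. We know of no exact monotonicity theorem or speed limit for the effective noise under independent sampling.

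Among distribution-free results, the Opper–Vivarelli bound [3] corresponds to the inequality $\Sigma_\eta\ge\sigma^2$, which we strengthen. The leave-one-out analyses of Zhang [13] and of Mourtada and Rosasco [14] lose a factor $(1+s)^2$. Their method gives the speed limit $s$. Rudelson's inequality [15], used for regression in [16] among others, introduces a logarithm of the dimension or of the sample size. Appendix B replaces this by $\log s$.

Several of our tools are borrowed. Monotonicity at fixed sample size rests on Hoeffding's variance inequality [17], which Madiman and Barron [18] used to prove monotonicity of entropy in the central limit theorem. The upper bound in Section VI uses the same convexity as the theory of Kalman filtering with random observations [19]. Appendix B combines a condition modelled on the hybrid argument of quantum query complexity [20] with a coupling in the style of Marton [21].

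## III. Theoretical background

### A. Gaussian process regression

Let $\mu$ be a probability measure and $K$ a measurable positive semidefinite kernel with $K(x,x)\le\kappa$. We assume its reproducing kernel Hilbert space $\mathcal H$, with norm $\|\cdot\|_K$, is separable. Unmarked inner products of functions are in $L^2(\mu)$. The integral operator of $K$ is $T$, with eigenvalues $\lambda_i$ and eigenfunctions $\phi_i$. Unless stated otherwise $\sigma>0$, and $s=\kappa/\sigma^2$.

For a target $g\in L^2(\mu)$ and a dataset $D=\{x_i\}$, the predictor is

$$g^*_D=\sum_ir_iK(\cdot,x_i),\qquad r=(K(D)+\sigma^2)^{-1}g(D).$$

Write $e_D=g-g_D^*$. Let $k_D$ be the posterior covariance and $v_D(x)=k_D(x,x)$. Then $\|k_D(\cdot,x)\|_K^2\le v_D(x)\le\kappa$.

We use the standard one-point update. A point $x$ added to $D$ receives the coefficient

$$\rho_D(x)=\frac{e_D(x)}{\sigma^2+v_D(x)} .$$

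The predictor changes by $\rho_D(x)k_D(\cdot,x)$, and the quadratic form $g(D)^\top(K(D)+\sigma^2)^{-1}g(D)$ increases by $e_D(x)\rho_D(x)$.

### B. The Poisson ensemble

As in [1,5], $D$ is a Poisson process of intensity $\eta\mu$. The mean predictor is $\bar g=\mathbb Eg_D^*$, and the dataset-averaged error is $\mathcal E=\mathbb E\|e_D\|^2$.

Three standard facts [22] will be used. Write $\nabla_xF=F(D+x)-F(D)$. Under the usual integrability conditions,

$$\mathbb E\sum_iF(x_i,D-x_i)=\eta\,\mathbb E\!\int F(x,D)\,d\mu,$$

$$\partial_\eta\mathbb EF=\mathbb E\!\int\nabla_xF\,d\mu,\qquad \operatorname{Var}F\le\eta\,\mathbb E\!\int\|\nabla_xF\|^2d\mu .$$

The first is Mecke's formula, which can be iterated for sums over distinct pairs. The last is the Poincaré inequality, which extends to Hilbert-valued $F$ by summing over coordinates.

## IV. The equivalent kernel as an identity

Define a self-adjoint operator $0\le A\le\sigma^{-2}$ on $L^2(\mu)$ by

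$$\eta\langle f,Ag\rangle=\mathbb E\,f(D)^\top(K(D)+\sigma^2)^{-1}g(D).$$

Taking $f=K(\cdot,x)$ shows that $\bar g=\eta TAg$.

Call dataset-dependent weights $w_i$ *unbiased for $h$* if $\mathbb E\sum_iw_i^2<\infty$ and

$$\mathbb E\sum_iw_if(x_i)=\eta\langle h,f\rangle\quad\text{for all }f\in L^2(\mu).$$

The mean of $\sum_iw_iK(\cdot,x_i)$ is then $\eta Th$. Set

$$\Theta_w=\sum_iw_iK(\cdot,x_i)-\eta Th,\qquad V(w)=\sigma^2\,\mathbb E\sum_iw_i^2+\mathbb E\|\Theta_w\|_K^2 .$$

Thus $V(w)$ is the mean square error of the Monte Carlo rule $w$, applied to noisy values of a function drawn from the prior.

**Theorem 1.** *The operator $A$ is invertible. The noise $\Sigma_\eta=A^{-1}-\eta T$ satisfies*

$$\bar g=T\,(T+\Sigma_\eta/\eta)^{-1}g,\qquad \eta\langle h,\Sigma_\eta h\rangle=\min_{w\text{ unbiased for }h}V(w).\tag{1}$$

*For $h=Ag$, the minimum is attained by the GPR coefficients $r$. Moreover $\sigma^2\le\Sigma_\eta\le\sigma^2+K(x,x)$, and*

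$$\Sigma_\eta[K_1+K_2,\ \sigma_1^2+\sigma_2^2]\;\ge\;\Sigma_\eta[K_1,\sigma_1^2]+\Sigma_\eta[K_2,\sigma_2^2].\tag{2}$$

Here and below, a function of $x$ stands for the corresponding multiplication operator.

*Proof.* For unbiased $w$ and any $g$, completing the square gives

$$V(w)+\eta^2\langle h,Th\rangle=\mathbb E\,w^\top(K(D)+\sigma^2)w\;\ge\;2\eta\langle h,g\rangle-\eta\langle g,Ag\rangle .\tag{3}$$

The plain rule $w_i=h(x_i)$ has $V=\eta\int(\sigma^2+K(x,x))h^2d\mu$. Inserting it in (3) and optimizing over $h$ gives $A\ge(\sigma^2+\kappa+\eta T)^{-1}$, so $A$ is invertible.

Now take $g=A^{-1}h$. The coefficients $r$ are unbiased for $h$ and give equality in (3). This proves (1), and the plain rule gives the upper bound on $\Sigma_\eta$.

For the lower bound, apply Cauchy–Schwarz to $\eta\|h\|^2=\mathbb E\sum_iw_ih(x_i)$. This gives $\mathbb E\sum_iw_i^2\ge\eta\|h\|^2$.

Finally, unbiasedness does not involve $(K,\sigma^2)$, while $V(w)$ is additive in this pair. A minimum of additive functions is superadditive, which is (2). ∎

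The off-diagonal entries of $\Sigma_\eta$ in the basis $\phi_i$ produce all of the mixing between eigenfunctions. From now on $h=Ag$. Then $g-\bar g=\Sigma_\eta h$, and Mecke's formula turns (1) into

$$\langle h,\Sigma_\eta h\rangle=\sigma^2\,\mathbb E\|\rho_D\|^2+\eta^{-1}\mathbb E\|g^*_D-\bar g\|_K^2 .\tag{4}$$

## V. The flow of the noise

**Theorem 2.** *For every kernel and input distribution,*

$$0\le-\eta\,\partial_\eta\Sigma_\eta\le b(s)\,\Sigma_\eta .$$

*The smallest $b(s)$ valid for all problems with $\kappa/\sigma^2\le s$ satisfies*

$$\frac{\sqrt{1+s}-1}{2}\;\le\;b(s)\;\le\;\min\Big\{s,\;C\sqrt{s\log(2+s)}\Big\}.$$

We prove the parts in turn.

### A. Irreversibility

The operator $\eta A$ equals $e^{-\eta}\sum_n\eta^nA_n/n!$ with $\|A_n\|\le n/\sigma^2$, so it is differentiable in norm. Its inverse is $T+\Sigma_\eta/\eta$. Differentiating $\eta\langle g,Ag\rangle$ at fixed $g$ and using the one-point update gives the flow equation

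$$\big\langle h,(\Sigma_\eta-\eta\,\partial_\eta\Sigma_\eta)h\big\rangle=\mathbb E\!\int\frac{e_D^2}{\sigma^2+v_D}\,d\mu=\mathbb E\!\int(\sigma^2+v_D)\rho_D^2\,d\mu .\tag{5}$$

By the Poincaré inequality,

$$\eta^{-1}\mathbb E\|g_D^*-\bar g\|_K^2\le\mathbb E\!\int\rho_D(x)^2\|k_D(\cdot,x)\|_K^2\,d\mu\le\mathbb E\!\int v_D\rho_D^2\,d\mu .$$

Hence (4) is at most (5). Since $h$ is arbitrary, $\partial_\eta\Sigma_\eta\le0$.

### B. Datasets of fixed size

Irreversibility does not depend on Poisson averaging. With exactly $N$ independent samples, Theorem 1 holds with $\eta=N$ by the same proof. Call the resulting noise $\Sigma^{(N)}$. We claim that

$$\Sigma^{(N+1)}\le\Sigma^{(N)} .$$

Let $w$ be an optimal $N$-point rule. Given $N+1$ points, let $w^{j}$ be this rule applied to the sample without $x_j$, and put $w'_i=N^{-1}\sum_{j\ne i}w_i^{j}$. The rule $w'$ is unbiased, and Jensen's inequality gives $\mathbb E\sum_iw_i'^2\le\frac{N+1}N\mathbb E\sum_iw_i^2$.

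Also $\Theta_{w'}=N^{-1}\sum_j\Theta_{w^j}$. Decompose these centred variables into their orthogonal Hoeffding components [17]. Each component involves at least one sample, so it occurs in at most $N$ of the $N+1$ terms. Cauchy–Schwarz gives $\mathbb E\|\Theta_{w'}\|_K^2\le\frac{N+1}N\mathbb E\|\Theta_w\|_K^2$. Thus $V(w')/(N+1)\le V(w)/N$, as claimed.

### C. The speed limit

Equation (4) gives $\sigma^2\mathbb E\|\rho_D\|^2\le\langle h,\Sigma_\eta h\rangle$. Together with (5) and $v_D\le\kappa$, this proves $b(s)\le s$. The improvement comes from the following estimate, proved in the appendices.

**Proposition 3.** *For every target,*

$$\mathcal E\le C\,\sigma^2(1+s)\log(2+s)\,\langle h,\Sigma_\eta h\rangle .$$

Indeed, the right side of (5) is $\mathbb E\langle e_D,\rho_D\rangle$. It is therefore at most

$$\big(\mathcal E\cdot\mathbb E\|\rho_D\|^2\big)^{1/2}\le\big(C(1+s)\log(2+s)\big)^{1/2}\langle h,\Sigma_\eta h\rangle .$$

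This proves the upper bound for $s\ge1$. For $s<1$ it follows from $b(s)\le s$.

### D. A nearly extremal flow

Take $K=\kappa\,x\cdot x'$ with $\mu$ uniform on $S^{d-1}$, and let $\eta=yd$. By symmetry, $\Sigma_\eta$ acts on linear functions as a scalar $\sigma^2(1+a)$. With $\hat C=\kappa\sum_ix_ix_i^\top$, Eq. (1) reads

$$\frac{ys}{ys+1+a}=\frac1d\,\mathbb E\operatorname{tr}\big[\hat C(\hat C+\sigma^2)^{-1}\big].$$

As $d\to\infty$, the Marchenko–Pastur law [24] shows that $a$ tends to the solution in $(0,s)$ of $ys=(1+a)(s-a)/a$. Along this curve,

$$-\frac{d\log(1+a)}{d\log y}=\frac{a(s-a)}{s+a^2}.$$

At $a=\sqrt{1+s}-1$ this equals $a/2$. The statement that $\eta^{b(s)}\Sigma_\eta$ is nondecreasing passes to pointwise limits, so $b(s)\ge a/2$. This completes the proof of Theorem 2. ∎

## VI. The size of the noise

The free-theory variance of [1] is

$$c_\eta(x)=\sum_i\big(\lambda_i^{-1}+\eta/\sigma^2\big)^{-1}\phi_i(x)^2 .$$

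Let $\bar v_\eta=\mathbb Ev_D$.

**Theorem 4.** *For every kernel and input distribution,*

$$\sigma^2+c_\eta(x)\;\le\;\Sigma_\eta\;\le\;\Big(\frac1\eta\int_0^\eta\frac{d\eta'}{\sigma^2+\bar v_{\eta'}(x)}\Big)^{-1}.$$

*Proof.* Let $K_0$ be the reproducing kernel of $\mathcal H$ for the norm $\|f\|_0^2=\|f\|_K^2+\eta\sigma^{-2}\|f\|^2$. Then $K_0(x,x)=c_\eta(x)$ almost everywhere. Put

$$\zeta_x=h(x)K_0(\cdot,x),\qquad Z=\sum_i\zeta_{x_i}-\eta\!\int\zeta_x\,d\mu,\qquad f=(\sigma^2+c_\eta)h .$$

Let $w$ be unbiased for $h$. Since $\mathbb EZ=0$,

$$\eta\langle h,f\rangle=\mathbb E\sum_iw_i\,(f-Z)(x_i)+\mathbb E\langle\Theta_w,Z\rangle_K\le\sqrt{V(w)\,W},$$

where $W=\sigma^{-2}\mathbb E\sum_i(f-Z)(x_i)^2+\mathbb E\|Z\|_K^2$. Mecke's formula gives

$$W=\eta\!\int\big[\sigma^{-2}(f(x)-\zeta_x(x))^2+\|\zeta_x\|_0^2\big]d\mu=\eta\langle h,f\rangle .$$

Hence $V(w)\ge\eta\langle h,f\rangle$, which is the lower bound.

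For the upper bound, put $u=\Sigma_\eta h=\mathbb Ee_D$. The left side of (5) equals $\langle u,\partial_\eta(\eta\Sigma_\eta^{-1})u\rangle$. By joint convexity of $(e,v)\mapsto e^2/(\sigma^2+v)$, the right side is at least $\int u^2/(\sigma^2+\bar v_\eta)\,d\mu$. Since $u$ is arbitrary,

$$\partial_\eta(\eta\Sigma_\eta^{-1})\ge(\sigma^2+\bar v_\eta)^{-1}.$$

Integrate from $0$ and invert. ∎

## VII. Uniform datasets and the NTK

Let $\mu$ be uniform on $S^{d-1}$ and $K=\sum_{q\ge0}b_q(x\cdot x')^q$, with $b_q\ge0$ and $0<\kappa=\sum_qb_q<\infty$. The noise commutes with orthogonal maps. By Schur's lemma it acts as a scalar $\Sigma_l(\eta)$ on the harmonics of degree $l$, whose number we denote by $n_l$. Therefore, exactly,

$$\bar g=\sum_{l,m}L_l\,g_{lm}Y_{lm},\qquad L_l=\frac{\lambda_l}{\lambda_l+\Sigma_l(\eta)/\eta}.\tag{6}$$

### A. Steepness of learning curves

For $\lambda_l>0$, the odds $L_l/(1-L_l)$ equal $\eta\lambda_l/\Sigma_l$. Theorem 2 then gives, for $\eta\ge\eta_0$,

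$$\frac\eta{\eta_0}\;\le\;\frac{L_l(\eta)/(1-L_l(\eta))}{L_l(\eta_0)/(1-L_l(\eta_0))}\;\le\;\Big(\frac\eta{\eta_0}\Big)^{1+b(s)} .\tag{7}$$

An EK fitted to a harmonic at one dataset size thus bounds its bias from above at all larger sizes, and from below at all smaller ones. For example, if a harmonic is half learned at $\eta_0$, its squared bias at $\eta\ge\eta_0$ is at most $(1+\eta/\eta_0)^{-2}$.

### B. Explicit bounds

Here $c_\eta$ is the constant $C_{K,\sigma^2/\eta}$ of [1]. Replacing $\Sigma_l$ by $\sigma^2+c_\eta$ in (6) and expanding to first order in $c_\eta$ recovers their sub-leading term. Theorem 4 shows that the resummed expression bounds the error at every $\eta$:

$$\mathcal E\ge\|g-\bar g\|^2\ge\sum_{l,m}\Big(\frac{\sigma^2+c_\eta}{\eta\lambda_l+\sigma^2+c_\eta}\Big)^2g_{lm}^2 .$$

In the other direction, we have

$$\Sigma_l\le\eta/J,\qquad\text{where $J$ solves}\quad\sigma^2J+\sum_kn_k\log(1+\lambda_kJ)=\eta .\tag{8}$$

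To see this, apply (6) to the target $K(\cdot,x)$ and evaluate at $x$. This gives $\bar v_\eta=\sum_kn_k\lambda_k(1-L_k)$, independently of $x$.

Put $\hat J(\eta)=\int_0^\eta(\sigma^2+\bar v_{\eta'})^{-1}d\eta'$. Theorem 4 gives $\eta/\Sigma_k\ge\hat J$, and hence $\bar v_\eta\le\sum_kn_k\lambda_k/(1+\lambda_k\hat J)$. It follows that $\sigma^2\hat J+\sum_kn_k\log(1+\lambda_k\hat J)$ has derivative at least one. So $\hat J\ge J$, proving (8).

The equation for $J$ is that of the "upper continuous" approximation of [4]. Here it bounds the noise of each harmonic separately.

### C. The noiseless limit

By (1), $\Sigma_l$ decreases to a limit as $\sigma\downarrow0$. If $\lambda_l>0$, then $Y_{lm}\in\mathcal H$. Its predictor converges to the minimum-norm interpolant, with norm bounded by $\|Y_{lm}\|_K$. By dominated convergence, Eq. (6), the left inequality in (7), and Eq. (8) all hold for these harmonics at $\sigma=0$. In particular they hold for the noiseless NTK.

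The renormalized NTK of [1] keeps the Taylor terms with $q\le r$ and adds the noise $\sigma_r^2=\sum_{q>r}b_q$. Let $p_r=\sum_{l\le r}n_l$, and suppose $\sigma_r>0$. Harmonics of degree above $r$ receive weight only from the tail, so $\sum_{l>r}n_l\lambda_l\le\sigma_r^2$.

At $\sigma=0$, Eq. (8) therefore gives $\eta\le p_r\log(1+\kappa J)+\sigma_r^2J$. Considering separately the cases $J\ge\eta/\sigma_r^2$ and $J<\eta/\sigma_r^2$, we obtain

$$\Sigma_l(\eta)\le\frac{\sigma_r^2}{1-(p_r/\eta)\log(1+\kappa\eta/\sigma_r^2)}$$

whenever the denominator is positive. Once the retained harmonics are well sampled, the renormalized noise bounds the true noise from above, up to this explicit factor.

## VIII. Discussion and outlook

The effective noise of kernel regression has an exact meaning, independent of high-dimensional limits and of perturbation theory. It is the variance left after the best unbiased use of the sample. This description explains why it decreases with data and is superadditive in the kernel. By (5), its rate of decrease measures a weighted test error, so a limit on the error becomes a limit on the speed of the flow.

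Two questions remain open here. Our bounds on $b(s)$ differ by a factor $\sqrt{\log s}$, and we expect the true order to be $\sqrt s$. Also, the lower bound in Theorem 4 vanishes at $\sigma=0$. By (2), a lower bound for the noiseless NTK would follow from one for its Taylor tail alone.

## Appendix A: Proof of Proposition 3

We need a Khintchine-type inequality for vectors that depend on the random signs in a stable way. It is proved in Appendix B.

**Lemma 5.** *There is a universal $c>0$ with the following property. Let $t\ge2$, and let $z:\{\pm1\}^n\to\mathbb R^n$ satisfy*

$$\|z(\varepsilon)-z(\varepsilon')\|^2\le t^2\sum_{i:\,\varepsilon_i\ne\varepsilon_i'}z_i(\varepsilon)^2\quad\text{for all }\varepsilon,\varepsilon' .\tag{A1}$$

*Let $P$ be a fixed orthogonal projection with $P_{ii}\le\delta=c/\log t$, and put $X=P\operatorname{diag}(\varepsilon)P$. For uniform $\varepsilon$,*

$$\mathbb E\langle z,Xz\rangle\le\tfrac34\,\mathbb E\|z\|^2 .$$

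Divide $K$ by $\sigma^2$, so that $\sigma=1$ and $K(x,x)\le s$. Set

$$R=\eta\mathcal E,\qquad B=\eta\langle h,\Sigma_\eta h\rangle=\mathbb E\|r\|^2+\mathbb E\|g_D^*-\bar g\|_K^2 .$$

We must show $R\le C(1+s)\log(2+s)B$. From $|e_D|\le(1+s)|\rho_D|$ and $\Sigma_\eta\le1+s$, we already have

$$R\le(1+s)^2B,\qquad\eta\|g-\bar g\|^2\le(1+s)B .\tag{A2}$$

### 1. A weakly coupled test set

Let $D'$ be an independent copy of $D$. Conditionally on $U=D\cup D'$, the membership signs are independent and fair. We take $\varepsilon_i=-1$ on $D$ and $\varepsilon_i=+1$ on $D'$.

Put $t=2(1+s)^6$ and $\gamma=1/t$. Let $f$ minimize

$$\|f\|_K^2+\sum_D(g-f)^2+\gamma\sum_{D'}(g-f)^2,$$

and let $z=(g-f)|_U$.

Let $\Omega$ be the diagonal matrix of weights, equal to $1$ on $D$ and $\gamma$ on $D'$. Then $z+K(U)\Omega z=g(U)$. For two sign patterns,

$$z'-z=(1+K(U)\Omega')^{-1}K(U)\,(\Omega-\Omega')z .$$

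With $\tilde K=\Omega'^{1/2}K(U)\Omega'^{1/2}$, we have

$$(1+K(U)\Omega')^{-1}K(U)=\Omega'^{-1/2}\tilde K(1+\tilde K)^{-1}\Omega'^{-1/2}.$$

This matrix has norm at most $t$, so (A1) holds.

Comparing the objective at $f$ and at $g_D^*$ gives

$$\|f-g_D^*\|_K^2+\sum_D(f-g^*_D)^2\le\gamma\sum_{D'}e_D^2 .$$

The right side has mean $\gamma R\le B/2$. Since $e_D(x_i)=r_i$ on $D$, it follows that

$$\mathbb E\sum_Dz^2+\mathbb E\|f-\bar g\|_K^2\le3B .\tag{A3}$$

### 2. The coupling barely changes the test error

Write $e=e_D|_{D'}$ and $k=k_D(D',D')$. Then $z|_{D'}=(1+\gamma k)^{-1}e$. Since $(1+x)^{-2}\ge1-2x$ for $x\ge0$,

$$\mathbb E\|z\|^2\ge R-2\gamma\,\mathbb E\,e^\top ke .$$

The diagonal terms of $\mathbb E\,e^\top ke$ contribute at most $sR\le(1+s)^3B$. By Mecke's formula, the other terms contribute $\mathbb E\sum_{i\ne j}\tau_{ij}$. Here the sum runs over $D$, and $\tau_{ij}=e_{D_0}(x_i)k_{D_0}(x_i,x_j)e_{D_0}(x_j)$ with $D_0=D-x_i-x_j$.

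Let $M=(1+K(D))^{-1}$. Put $a=M_{ii}$, $a'=M_{jj}$, $o=M_{ij}$ and $\Delta=aa'-o^2$. By the Schur complement formula, the $\{i,j\}$ block of $M$ is the inverse of $1+k_{D_0}$ on these two points. It maps $(e_{D_0}(x_i),e_{D_0}(x_j))$ to $(r_i,r_j)$. Hence $\Delta\ge(1+s)^{-2}$ and

$$\tau_{ij}=\frac{-o(aa'+o^2)r_ir_j+o^2(a'r_i^2+ar_j^2)}{\Delta^3}.$$

We have $a,a',|o|\le1$ and

$$0\le\frac{aa'+o^2}{\Delta^3}-\frac1{(aa')^2}\le\frac{4o^2}{\Delta^3}.$$

Therefore

$$\tau_{ij}\le-M_{ij}\frac{r_i}{M_{ii}^2}\frac{r_j}{M_{jj}^2}+3(1+s)^6M_{ij}^2(r_i^2+r_j^2).$$

Since $M\ge0$, the first terms sum to at most $\sum_ir_i^2/M_{ii}^3\le(1+s)^3\|r\|^2$. Since $\sum_jM_{ij}^2\le1$, the second terms sum to at most $6(1+s)^6\|r\|^2$. Altogether $\mathbb E\,e^\top ke\le8(1+s)^6B$, so

$$R\le\mathbb E\|z\|^2+8B .\tag{A4}$$

### 3. Splitting the spectrum

Let $P$ project onto the eigenvalues of $K(U)$ above $s/\delta$. It does not depend on the signs. Also $P\le(\delta/s)K(U)$, so $P_{ii}\le\delta$.

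Every $u\in\mathcal H$ satisfies $\|(1-P)u|_U\|^2\le(s/\delta)\|u\|_K^2$. Writing $z=(g-\bar g)|_U-(f-\bar g)|_U$ and using (A2) and (A3), we get

$$\mathbb E\|z-Pz\|^2\le4(1+s)B+6sB/\delta .$$

Finally,

$$\|z\|^2-2\sum_Dz^2=\sum_i\varepsilon_iz_i^2\le\langle z,Xz\rangle+\tfrac18\|z\|^2+8\|z-Pz\|^2 .$$

Lemma 5, applied conditionally on $U$, yields

$$\mathbb E\|z\|^2\le16\,\mathbb E\sum_Dz^2+64\,\mathbb E\|z-Pz\|^2 .$$

Combining this with (A3), (A4) and $1/\delta=O(\log(2+s))$ proves the proposition. ∎

## Appendix B: Proof of Lemma 5

Write $m_i=\mathbb Ez_i^2$ and $m=\sum_im_i$. Let $\mathbf 1_i$ be the $i$-th basis vector. A superscript $(i)$ means that $\varepsilon_i$ has been flipped. Put $p=\lceil\log_2t\rceil$, and take $c$ small enough that $p\delta\le1$. Note that $\|X\|\le1$ and that $X$ commutes with $P$.

### 1. Moments for uniform signs

Write $X=\sum_i\varepsilon_iQ_i$ with $Q_i=P\mathbf 1_i\mathbf 1_i^\top P$, so that $\sum_iQ_i^2\le\delta$. On Walsh coefficients of a vector-valued function $u$, the part of $X$ that raises the degree acts by

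$$\hat u(S)\mapsto\sum_{i\in S}Q_i\,\hat u(S\setminus\{i\}).$$

By Cauchy–Schwarz, it has norm at most $\sqrt{(j+1)\delta}$ on functions of degree at most $j$. The part that lowers the degree is its adjoint. Hence

$$\mathbb E\|X^p\mathbf 1_i\|^2\le(4p\delta)^p .\tag{B1}$$

### 2. Moments weighted by $z_i^2$

We show that for every $\theta>0$, a sufficiently small $c$ ensures

$$16^pt^2\sum_i\mathbb E\big[z_i^2\|X^p\mathbf 1_i\|^2\big]\le\theta^2m .\tag{B2}$$

*Neighbourhoods.* Put

$$w_{il}=\sum_{j=0}^{p-1}(X^jP)_{il}^2,\qquad a_{il}=\mathbb Ew_{il}.$$

The matrix $(a_{il})$ is symmetric, with row sums at most $p\delta\le1$. For $\alpha\in(0,1)$, let $I_i=\{i\}\cup\{l:a_{il}>\alpha\}$. Each index lies in at most $2/\alpha$ of these sets.

Fix $i$ with $m_i>0$ and write $I=I_i$. If $\varepsilon$ and $\varepsilon'$ agree outside $I$, then (A1) gives $z_i(\varepsilon)^2\le4t^2\sum_{l\in I}z_l(\varepsilon')^2$. Averaging,

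$$\mathbb E[z_i^2\mid\varepsilon_I]\le4t^2\sum_{l\in I}m_l=:\omega_im_i,\qquad\sum_i\omega_im_i\le8t^2m/\alpha .$$

*A coupling.* Let $\mathbb Q$ have density $z_i^2/m_i$. We construct $\varepsilon\sim\mathbb Q$ together with a second vector $\varepsilon'$.

Draw $\varepsilon_I=\varepsilon'_I$ from the marginal of $\mathbb Q$. For $l\notin I$, independently draw fair signs $\varepsilon'_l$ and uniform variables $\xi_l\in[0,1]$. Process these indices in order. Let $\beta_l$ be the $\mathbb Q$-conditional mean of $\varepsilon_l$ given the coordinates of $\varepsilon$ already set. Put $\varepsilon_l=\operatorname{sign}\beta_l$ if $\xi_l<|\beta_l|$, and $\varepsilon_l=\varepsilon'_l$ otherwise.

Then $\varepsilon\sim\mathbb Q$, and the law of $\varepsilon'$ has density at most $\omega_i$ with respect to the uniform law. Write $\mathbb E'$ for expectation in this coupling.

Let $z_\pm$ be the values of $z_i$ at $\varepsilon_l=\pm1$. Conditioning on all the other coordinates and using Jensen's inequality,

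$$\mathbb E'\beta_l^2\le\frac1{m_i}\mathbb E\frac{(z_+^2-z_-^2)^2}{2(z_+^2+z_-^2)}\le\frac1{m_i}\mathbb E(z_+-z_-)^2 .$$

Thus $d_i:=\sum_{l\notin I}\mathbb E'\beta_l^2$ satisfies

$$\sum_im_id_i\le\sum_l\mathbb E\|z-z^{(l)}\|^2\le t^2m .$$

*Comparison.* Let $X'=X(\varepsilon')$. From

$$X^p-X'^p=\sum_{j<p}X^{p-1-j}P\operatorname{diag}(\varepsilon-\varepsilon')X'^jP$$

we obtain

$$\|X^p\mathbf 1_i\|^2\le2\|X'^p\mathbf 1_i\|^2+8p\sum_{l\notin I}\mathbb 1[\xi_l<|\beta_l|]\,w_{il}(\varepsilon').$$

The variable $\xi_l$ is independent of $(\beta_l,\varepsilon')$. By Cauchy–Schwarz, the last sum has expectation at most

$$d_i^{1/2}\Big(\mathbb E'\sum_{l\notin I}w_{il}(\varepsilon')^2\Big)^{1/2}.$$

Bonami's inequality [23] states that $\|u\|_8^2\le7^j\|u\|_2^2$ for polynomials of degree at most $j$ in uniform signs. Hence $\|w_{il}\|_4\le7^pa_{il}$. Using the density bound on $\varepsilon'$,

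$$\mathbb E'\sum_{l\notin I}w_{il}(\varepsilon')^2\le\omega_i^{1/2}\sum_{l\notin I}\|w_{il}\|_4^2\le\omega_i^{1/2}49^p\alpha .$$

Together with (B1), this gives

$$\mathbb E\big[z_i^2\|X^p\mathbf 1_i\|^2\big]\le m_i\Big(2\omega_i(4p\delta)^p+8p\,7^p\alpha^{1/2}d_i^{1/2}\omega_i^{1/4}\Big).$$

By Hölder's inequality, the sum over $i$ is at most

$$m\Big(16t^2\alpha^{-1}(4p\delta)^p+14p\,7^pt^{3/2}\alpha^{1/4}\Big).$$

Choose $\alpha=\Lambda^{-4p}$ and recall that $t\le2^p$. The left side of (B2) is then at most

$$m\Big(16\,(1024\,\Lambda^4p\delta)^p+14p\,(1268/\Lambda)^p\Big).$$

Since $p\delta\le3c$, taking first $\Lambda$ large and then $c$ small proves (B2), uniformly in $p\ge1$.

### 3. The upper part of the spectrum

Fix a smooth, compactly supported function $\psi$ with $0\le\psi\le1$, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,1]$. Let $y=\psi(X)z$, which lies in the range of $P$. Put $\Gamma^2=\sum_i\mathbb E(y_i-y_i^{(i)})^2$. Then

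$$\tfrac14\mathbb E\|y\|^2\le\mathbb E\langle y,Xy\rangle=\tfrac12\sum_i\mathbb E\,\varepsilon_i\big(y_i^2-(y_i^{(i)})^2\big)\le\Gamma\,(\mathbb E\|y\|^2)^{1/2}.$$

So $\mathbb E\|y\|^2\le16\Gamma^2$. To bound $\Gamma$, split

$$y_i-y_i^{(i)}=\big\langle\psi(X)\mathbf 1_i,\,z-z^{(i)}\big\rangle+\big\langle\mathbf 1_i,\,(\psi(X)-\psi(X^{(i)}))z^{(i)}\big\rangle .$$

We estimate both terms in the norm $(\sum_i\mathbb E|\cdot|^2)^{1/2}$.

Since $\psi(x)\le(4|x|)^p$, condition (A1) bounds the first term by $4^pt\,|z_i|\,\|X^p\mathbf 1_i\|$. By (B2), its norm is at most $\theta\sqrt m$.

For the second term, write $\psi(x)=\int\hat\psi(\tau)e^{\mathrm i\tau x}d\tau$. Duhamel's formula and $X-X^{(i)}=2\varepsilon_iQ_i$ give

$$\big\langle\mathbf 1_i,(e^{\mathrm i\tau X}-e^{\mathrm i\tau X^{(i)}})z^{(i)}\big\rangle=2\mathrm i\varepsilon_i\int_0^\tau\big(e^{\mathrm i(\tau-u)X}P\big)_{ii}\,\big(Pe^{\mathrm iuX^{(i)}}z^{(i)}\big)_i\,du .$$

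The first factor in the integral has modulus at most $P_{ii}\le\delta$. Flipping $\varepsilon_i$ preserves the uniform law, so the second factor has norm at most $\sqrt m$. By Minkowski's inequality,

$$\Gamma\le\Big(\theta+2\delta\!\int|\tau\hat\psi(\tau)|\,d\tau\Big)\sqrt m .$$

With $\theta=1/16$ and $c$ small, $\Gamma\le\sqrt m/8$, and hence $\mathbb E\|y\|^2\le m/4$. Finally, $x\le\frac12+\psi(x)^2$ on $[-1,1]$, so $\mathbb E\langle z,Xz\rangle\le m/2+m/4$. ∎
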